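# Optimal Layerwise Embeddings in Multilayer Degree-Corrected Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for community detection in multilayer networks first reduce each layer to an embedding and then combine the embeddings. This paper identifies the best method of that kind. Given a vanishing fraction of revealed labels, the matrix of posterior membership probabilities of a layer is asymptotically sufficient among all summaries of $o(n\log n)$ bits, and multiplying these probabilities across layers minimizes the misclustering error. The proof uses only exchangeability of the vertices and conditional independence of the layers. It therefore covers any number of communities, arbitrary connectivity matrices, degree corrections, and dependent edges. The order $n\log n$ cannot be improved. When the layers may communicate for a fixed number of rounds, exchanging posterior marginals remains optimal. For two communities with growing degrees we compute the optimal error exactly, without revealed labels, among all summaries asymptotically shorter than the layers themselves.

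## 1 Introduction

A multilayer network records several kinds of edges on one set of vertices. In the multilayer degree-corrected stochastic blockmodel (DCSBM), the layers share their communities, while each has its own degree corrections and connectivity matrix. This heterogeneity makes it attractive to process the layers separately.

The DC-MASE algorithm of Agterberg, Lubberts and Arroyo (2022) does so. It embeds each layer spectrally, normalizes the rows, and clusters a joint embedding of the results. Its error bound decays exponentially in the number of layers, provided each layer has enough signal of its own. As evidence that such a condition is needed, the authors give a lower bound built on severely unequal degree corrections.

Their work raises a question about all such *two-stage* methods. What should be kept from a layer, and how much accuracy is lost by keeping only that?

A layer carries two kinds of information. It says something about each label separately, and it says which labels agree with which. When the error rate is bounded away from zero, the second kind typically amounts to order $n$ bits. An embedding has room for that many bits, so a well-designed encoding might retain some of this information for use with the other layers. We prove that no short encoding retains a constant fraction of it. Our results are the following.

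- **An optimal two-stage method.** Any summary of $o(n\log n)$ bits adds only $o(n)$ information to the posterior marginals of its layer. Multiplying the marginals across layers is asymptotically optimal (Theorem 3.1).
- **An optimal interactive method.** For every fixed number of rounds, no protocol of $o(n\log n)$ bits improves on repeatedly exchanging marginals (Theorem 3.2).
- **The exact cost of embedding first.** For the two-community multilayer DCSBM we find the limiting optimal error at every fixed signal strength (Theorem 3.3). With $L$ identical layers of strength $s$, the effective signal-to-noise ratio is $L\gamma(s)$ for an explicit function $\gamma$. Pooling the layers achieves $\gamma(Ls)$.

Section 2 gives the model and the algorithm, Section 3 the results, and Section 4 a discussion. All proofs are in the appendices.

### 1.1 Related Work

Two-stage methods include multiple adjacency spectral embedding (Arroyo et al., 2021) and distributed principal component analysis (Fan et al., 2019). Yang and Ma (2025) exhibit a limitation of the related AJIVE procedure. The closest work to ours is Baharav et al. (2025), who compare the exact asymptotic performance of pooling matrices with that of aggregating their singular vectors. Those comparisons concern specified spectral procedures, whereas we optimize over both stages. With unrestricted access to the layers, thresholds have been obtained by Ma and Nandy (2023), Lei, Zhang and Zhu (2023), and Gong, Huang and Li (2026), among others.

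In information theory, our question is a form of the CEO problem (Berger, Zhang and Viswanathan, 1996), whose classical theory treats independent repetitions of a source. Statistical lower bounds under communication constraints appear in Zhang et al. (2013), Braverman et al. (2016), and Dudeja and Hsu (2022). They concern orders of magnitude of the risk or of the resources. To our knowledge, an optimal summary of a network has not been identified before.

The procedures that we prove optimal are classical. They are the product rule for combining classifiers (Kittler et al., 1998) and a Bayesian form of turbo iteration (Berrou et al., 1993). Celentano, Montanari and Wu (2020) prove optimality of message passing within the class of first-order methods. Here the competing messages are arbitrary functions of a layer.

We use the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The single-layer fixed point in Theorem 3.3 is that of Deshpande, Abbe and Montanari (2017); see also Lelarge and Miolane (2019).

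### 1.2 Notation

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. We write $\mathrm{kl}(p,q)$ for the divergence between Bernoulli laws, $\Phi$ for the standard normal distribution function, and $[n]=\{1,\dots,n\}$. The relation $f\lesssim g$ means $f=O(g)$, and $f\ll g$ means $f=o(g)$. All limits are as $n\to\infty$. The numbers of layers, communities and hidden states are fixed.

## 2 The Multilayer Model and Two-Stage Methods

Vertex $i$ has a hidden state $x_i\in[Q]$, which determines its community $z_i=\kappa(x_i)\in[K]$. Often $x=z$. A *layer* is a random element of a finite set on which the permutations of the vertices act, such as a graph or hypergraph on $[n]$.

**Definition 1 (Exchangeable Multilayer Model).** The states $x$ and layers $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ follow an *exchangeable multilayer model* if:

- the law of each pair $(x,\mathbf A^{(l)})$ is invariant under relabeling the vertices;
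- the layers are independent given $x$;
- the empirical distribution of $x$ converges in probability to a vector $\pi$ with positive entries.

The law may otherwise depend on $n$ arbitrarily.

**Example 1 (Multilayer DCSBM).** Given the parameters, let the edges be independent with
$$\mathbb P(\mathbf A^{(l)}_{ij}=1)=\theta_i^{(l)}\theta_j^{(l)}\mathbf B^{(l)}_{z_iz_j},\qquad i<j.$$
Suppose the $z_i$ are i.i.d., and the $\theta_i^{(l)}$ are conditionally independent with laws depending only on $(z_i,l)$. Then Definition 1 holds with $x=z$, whatever the matrices $\mathbf B^{(l)}$, the densities and the degree distributions.

Degree corrections that depend on each other across layers are covered when they take boundedly many values, by setting $x_i=(z_i,\theta_i^{(1)},\dots,\theta_i^{(L)})$. Deterministic parameters of this form with convergent frequencies are covered after a uniformly random relabeling.

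In a model with symmetric communities, every posterior marginal is constant until the symmetry is broken. We break it by revealing a few states. Given an integer $k$, draw $N$ uniformly from $\{0,\dots,k-1\}$, and then draw $N$ independent uniform vertices. The *batch of seeds* $S$ has $S_i=x_i$ if $i$ was drawn and $S_i=*$ otherwise. A method may ignore $S$, so all of our lower bounds apply to methods without seeds.

**Definition 2 (Two-Stage Method).** A *two-stage method* computes from each pair $(\mathbf A^{(l)},S)$ a summary $M^{(l)}\in\{0,1\}^{b_l}$. It then computes $\hat z$ from $S$ and $M=(M^{(1)},\dots,M^{(L)})$. Its *length* is $\sum_l b_l$.

Both stages may use the true model and unlimited computation. We take them to be deterministic, since independent randomization cannot lower the smallest expected error. DC-MASE with $p$ bits stored per entry has length $O(np)$. The error is
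$$\ell(\hat z,z)=\min_{\mathcal P}\ell_0(\mathcal P\hat z,z),\qquad \ell_0(\hat z,z)=\frac1n\sum_i\mathbb I\{\hat z_i\ne z_i\},$$
where $\mathcal P$ ranges over permutations of $[K]$.

### 2.1 Posterior Marginal Embedding

Throughout, let $\delta=1/\lceil\log n\rceil$.

**Algorithm 1 (Posterior marginal embedding).**

1. For each layer, compute $m_i^{(l)}(a)=\mathbb P(x_i=a\mid \mathbf A^{(l)},S)$. Round down to multiples of $\delta$ to obtain the $n\times Q$ matrix $\mathbf Y^{(l)}$.
2. Output
$$\hat z_i^{\,*}\in\arg\max_{c\in[K]}\ \sum_{a:\,\kappa(a)=c}\pi(a)^{1-L}\prod_{l=1}^L \mathbf Y_i^{(l)}(a).$$

This is a two-stage method of length $O(n\log\log n)$. We write $\mathbf Y=(\mathbf Y^{(1)},\dots,\mathbf Y^{(L)})$.

## 3 Main Results

### 3.1 Optimal Misclustering Error

**Theorem 3.1 (Optimality of Posterior Marginals).** *Consider any exchangeable multilayer model, and let $n^{c_0}\le k\le n/2$ for a constant $c_0>0$. Every two-stage method of length $o(n\log n)$ satisfies*
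$$I(x;M\mid \mathbf Y,S)=o(n)\qquad\text{and}\qquad \mathbb E\,\ell(\hat z,z)\ \ge\ \mathbb E\,\ell_0(\hat z^{\,*},z)-o(1).$$

When $x=z$, an embedding of dimension $K$ is therefore as good as any other short summary. Extra coordinates, clusterings, sketches and sampled edges do not improve on it. The theorem requires no knowledge of the recovery threshold of the model.

**Corollary 3.1 (Necessity of Individual-Layer Signal).** *In Theorem 3.1, suppose that $x=z$, $k=o(n)$, and $n^{-1}\sum_i\mathbb E\|m_i^{(l)}-\pi\|_1\to0$ for every $l$. Then every two-stage method of length $o(n\log n)$ has expected error at least $1-\max_a\pi(a)-o(1)$.*

**Example 2 (The Length Is Sharp).** Let $n$ be even and let $z$ be uniform on $\{\pm1\}^n$. Let each of three layers be a uniform perfect matching, with each pair marked by $z_iz_j$. For $k=o(n)$, all but $o(n)$ marginals are uniform, so Corollary 3.1 gives error $1/2-o(1)$. However, the layers can be listed in $O(n\log n)$ bits. Their union is connected with probability tending to one, and it then determines $z$ up to sign.

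The layers may also be allowed to respond to each other. In an *$r$-round method*, there are independent batches $S_1,\dots,S_{r+1}$. In round $t$, each layer broadcasts a string of prescribed length, computed from that layer, from $S_1,\dots,S_t$, and from all strings of earlier rounds. The estimate uses all strings and all batches. The length of the method is the total length of the strings.

*Marginal exchange* is the $r$-round method in which each layer always broadcasts its rounded posterior marginals, given everything available to it. Its estimate $\hat z^{\,*}_{[r]}$ assigns each vertex to its most probable community given the broadcasts and the batches.

**Theorem 3.2 (Optimality With Interaction).** *Consider any exchangeable multilayer model. Fix $r\geq 1$ and $\varepsilon\in(0,1)$, and let $k=\lceil\varepsilon n\rceil$. Every $r$-round method of length $o(n\log n)$ satisfies*
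$$\mathbb E\,\ell(\hat z,z)\ \ge\ \mathbb E\,\ell_0(\hat z^{\,*}_{[r]},z)-o(1).$$

### 3.2 The Exact Cost of Embedding First

When the degrees grow, a layer occupies far more than $n\log n$ bits. For two communities we can cover this larger range of lengths, evaluate the error, and remove the seeds.

**Assumption 1 (Two Communities).** The $z_i$ are independent uniform signs. Independently, the vectors $w_i=(w_i^{(1)},\dots,w_i^{(L)})$ are i.i.d. from a fixed law with finite support in $(0,\infty)^L$. Given these variables, the edges are independent with
$$\mathbb P(\mathbf A_{ij}^{(l)}=1)=\theta_i^{(l)}\theta_j^{(l)}(1+\lambda_lz_iz_j),\qquad \theta_i^{(l)}=\frac{w_i^{(l)}}{|\lambda_l|\sqrt n}.$$
The signs of the $\lambda_l$ are arbitrary, and $d_l=\lambda_l^{-2}$ satisfies $1\ll d_l\ll n$. The degree corrections are available to both stages.

The degrees in layer $l$ are of order $d_l$. Its signal strength is $s_l=\mathbb E(w_1^{(l)})^2$, the limit of $\lambda_l^2\|\theta^{(l)}\|^2$. For a standard normal $G$, define
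$$\psi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,G).$$
This function is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande et al., 2017, Section 3.2). Let $\tau_l$ be the largest nonnegative solution of
$$\tau=\mathbb E\big[w_1^{(l)}\psi(w_1^{(l)}\tau)\big].$$
Then $\tau_l>0$ exactly when $s_l>1$, the Kesten–Stigum condition.

**Theorem 3.3 (Exact Two-Stage Error).** *Under Assumption 1, let*
$$\mathrm{err}^*=\mathbb E\,\Phi\bigg(-\Big(\sum_{l=1}^L w_1^{(l)}\tau_l\Big)^{1/2}\bigg).$$

*(a) Every two-stage method without seeds and with $b_l=o\big(nd_l\log(n/d_l)\big)$ for all $l$ has $\mathbb E\ell(\hat z,z)\ge \mathrm{err}^*-o(1)$.*

*(b) Some two-stage method without seeds, of length $O(n\log\log n)$, has $\mathbb E\ell(\hat z,z)\to\mathrm{err}^*$.*

With high probability, layer $l$ can be written down in $O(nd_l\log(n/d_l))$ bits. Part (a) thus covers every summary of smaller order than the layer. This includes all embeddings of fixed dimension stored to precision $n^{-O(1)}$.

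**Corollary 3.2 (Identical Layers).** *Suppose that $w_i^{(l)}=\sqrt s$ and $\lambda_l=\lambda$ for all $i,l$. Let $\gamma(s)$ be the largest solution of $\gamma=s\psi(\gamma)$. The optimal two-stage error converges to $\Phi(-\sqrt{L\gamma(s)})$. The union of the layers admits an estimator whose error is at most $\Phi(-\sqrt{\gamma(Ls)})+o(1)$. The latter limit is strictly smaller whenever $L\ge2$ and $Ls>1$.*

For ten layers with $s=0.9$, the first error is $50\%$ and the second is below $0.2\%$. A gap remains when every layer is above the threshold. Since $\gamma(s)/s\to1$ as $s\to\infty$, the relative loss in signal-to-noise ratio vanishes for strong layers, which is the regime for which DC-MASE was analyzed.

### 3.3 Overview of the Proof of Theorem 3.1

**Step 1: Separating the layer from its vertex names.** An exchangeable layer is an anonymous copy together with an independent uniform assignment of names. The assignment has entropy $\log n!\sim n\log n$. Given a shorter summary, most vertices still have many possible positions in the anonymous copy.

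**Step 2: Averaging over positions.** We reveal the positions one at a time, even allowing the observer to know every state in the anonymous copy. The seeds make the states nearly uncorrelated under the posterior. Their average over the possible positions of the next vertex is therefore close to that vertex's posterior marginal. So each state retains its full marginal entropy. This yields Lemma A.2, the main new ingredient.

**Step 3: Aggregating.** Conditional independence gives sufficiency jointly across layers. A counting argument then shows that the product rule is asymptotically the Bayes rule.

## 4 Discussion

Our results separate two sources of error in a method such as DC-MASE. One is its distance from Algorithm 1, which better embeddings and better aggregation can remove. The other is the gap between Algorithm 1 and a joint analysis of the layers, which no short one-round summary can remove.

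The results have limits. They hold up to an additive $o(1)$, so they do not determine error exponents when the error vanishes. The number of layers is fixed. Algorithm 1 requires the model, and its marginals may be hard to compute. Attainability without seeds, and optimality against summaries longer than $n\log n$ bits, are proved only under Assumption 1. Extending these two statements to more communities is a natural next question.

## A Proof Ingredients and Proofs of Theorems 3.1 and 3.2

We use three standard facts.

- **(F1)** Probability vectors satisfy $|H(p)-H(p')|\le\sum_a|p(a)-p'(a)|^{1/2}$.
- **(F2)** If $M$ and $V$ are independent given $(x,O)$, then $I(x;M\mid O,V)\le I(x;M\mid O)$.
- **(F3)** Observing $V$ in addition to $O$ raises the best probability of guessing $z_i$ by at most $I(x_i;V\mid O)^{1/2}$. This follows from Pinsker's inequality.

Let $\mathbf C_a(O)$ denote the conditional covariance matrix of $(\mathbb I\{x_i=a\})_{i\le n}$ given $O$.

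### A.1 The Effect of Seeds

This is the pinning lemma, in the form that we need.

**Lemma A.1.** *Let $(x,V,W)$ be independent of the positions of a batch $S$. Then*
$$\frac1n\sum_i I(x_i;W\mid V,S)\le\frac{I(x;W\mid V)}k .$$
*Consequently, both $n^{-2}\sum_{i,j}I(x_i;x_j\mid V,S)$ and $n^{-2}\,\mathbb E\|\mathbf C_a(V,S)\|_F^2$ are at most $(\log Q)/k$.*

*Proof.* Let $u=(u_1,\dots,u_k)$ be independent uniform vertices, of which the first $N$ are the seeds. Given the set of seeded vertices, the list $(u_1,\dots,u_N)$ is independent of $(x,V,W)$, so we may condition on the list. The left side then equals
$$\frac1k\sum_{j=1}^kI(x_{u_j};W\mid V,u,x_{u_1},\dots,x_{u_{j-1}})=\frac1kI(x_{u_1},\dots,x_{u_k};W\mid V,u),$$
which is at most $I(x;W\mid V)/k$. For the remaining claims, take $W=x_j$, average over $j$, and apply Pinsker's inequality. ∎

### A.2 An Entropy Inequality for Short Summaries

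**Lemma A.2.** *Let $(x,D)$ be finitely valued with a law invariant under relabeling. Let $W$ be any finitely valued random variable on the same space. Set*
$$J=I(x;W\mid D),\qquad \Delta=n^{-1}\max_a\mathbb E\|\mathbf C_a(D,W)\|_F.$$
*Then, for every $T>e$,*
$$H(x\mid W)\ \ge\ \sum_iH(x_i\mid D,W)-nQ\sqrt\eta,$$
*where*
$$\eta=\delta+\sqrt{\frac J{2n}}+\frac{H(W)+2nQ\log(2/\delta)}{n(\log T-1)}+2\sqrt{T\Delta}.$$

The proof exposes a random permutation one value at a time, a device familiar from Radhakrishnan (1997).

*Proof.* **Step 1: An anonymous copy.** Let $m_i$ be the law of $x_i$ given $(D,W)$, and let $\hat m_i$ be $m_i$ rounded down to multiples of $\delta$. Draw a uniform permutation $g$ of $[n]$, independent of everything else. A superscript $\circ$ denotes relabeling by $g$, so that $x^\circ_{g(i)}=x_i$. By invariance, $(x^\circ,D^\circ)$ is independent of $g$.

Put $V=(W,\hat m,\hat m^\circ)$, which is a function of $(D,W,g)$. Then
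$$I(g;D^\circ,V)\le H(V)\le H(W)+2nQ\log(2/\delta)=:\beta. \tag{1}$$
Since $I(g;x^\circ\mid D^\circ)=0$, we also have
$$I(g;x^\circ\mid D^\circ,V)\le I(g,V;x^\circ\mid D^\circ)=I(V;x^\circ\mid D^\circ,g)=J. \tag{2}$$

**Step 2: Exposing the positions.** Let $\mathcal F_i=(D^\circ,V,g(1),\dots,g(i-1))$. Let $p_i$ be the law of $g(i)$ given $\mathcal F_i$, and let $\tilde p_i$ be its law given $(\mathcal F_i,x^\circ)$. The law of $x_i$ given $(\mathcal F_i,x^\circ)$ is
$$\mu_i(a)=\sum_v\tilde p_i(v)\,\mathbb I\{x_v^\circ=a\}.$$
The pair $(\mathcal F_i,x^\circ)$ determines $W$ and $x_1,\dots,x_{i-1}$. The chain rule therefore gives
$$H(x\mid W)\ge\sum_i\mathbb E H(\mu_i). \tag{3}$$
By (2), $\sum_i\mathbb E\,\mathrm{KL}(\tilde p_i\|p_i)\le J$. Hence the expected total variation distance between $\tilde p_i$ and $p_i$, averaged over $i$, is at most $\sqrt{J/(2n)}$.

**Step 3: Most positions remain uncertain.** The law $p_i$ is supported on the $n_i=n-i+1$ unused positions. Its divergence from the uniform law on them is
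$$\sum_v\big[p_i(v)\log(n_ip_i(v))-p_i(v)+1/n_i\big],$$
and each summand is nonnegative. By (1), the expectations of these divergences sum to at most $\beta$.

Call $v$ *heavy* if $p_i(v)>T/n_i$, and let $h_i$ be the $p_i$-mass of the heavy positions. It follows that
$$\sum_i\mathbb Eh_i\le\frac{\beta}{\log T-1}.$$
The restriction $p_i^\flat$ of $p_i$ to the other positions satisfies $\|p_i^\flat\|_2^2\le T/n_i$.

**Step 4: Averaging.** Every $v$ in the support of $p_i$ has $\hat m_v^\circ=\hat m_i$, because both arrays are part of $\mathcal F_i$. For such $v$ we have $|m^\circ_v(a)-m_i(a)|\le\delta$. Therefore
$$|\mu_i(a)-m_i(a)|\le \mathrm{TV}(\tilde p_i,p_i)+\delta+h_i+\Big|\sum_vp_i^\flat(v)\big(\mathbb I\{x_v^\circ=a\}-m_v^\circ(a)\big)\Big|.$$
Condition on $(D,W,g)$. Then $p_i^\flat$ is fixed, and $x$ has its law given $(D,W)$. The last sum thus has conditional second moment at most $\|p_i^\flat\|_2^2\,\|\mathbf C_a(D,W)\|_F$. Its expected absolute value is at most $\sqrt{Tn\Delta/n_i}$.

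Since $\sum_in_i^{-1/2}\le2\sqrt n$, we obtain $n^{-1}\sum_i\mathbb E|\mu_i(a)-m_i(a)|\le\eta$ for each $a$. The lemma follows from (3), (F1) and Jensen's inequality. ∎

### A.3 Sufficiency of the Marginals

Run a competing method and marginal exchange on the same layers and seeds. Denote their broadcasts from layer $l$ in round $t$ by $M_t^{(l)}$ and $\mathbf Y_t^{(l)}$. Let $\Pi_t$ collect the competitor's broadcasts through round $t$. Let $\mathcal Y_t$ collect those of marginal exchange, together with $S_1,\dots,S_t$.

**Proposition A.1.** *Suppose the competitor has length $o(n\log n)$. If either $r=1$ and $k\ge n^{c_0}$, or $r$ is fixed and $k\ge\varepsilon n$, then $J_r:=I(x;\Pi_r\mid\mathcal Y_r)=o(n)$.*

*Proof.* Each broadcast is a function of one layer, the seeds, and earlier broadcasts of its own method. Once these earlier broadcasts and the seeds are fixed, fixing its value constrains only that layer. Thus the layers remain independent given $x$, the seeds, and any set of broadcasts that includes those on which its members depend. This justifies each use of (F2) below.

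We induct on $t$, starting from $J_0=0$. Under either hypothesis, $J_{t-1}/k\to0$ at each step. Fix $l$, and set
$$D=(\mathbf A^{(l)},\mathcal Y_{t-1},S_t),\qquad V_l=(\mathcal Y_{t-1},S_t,\mathbf Y_t^{(l)}),\qquad W=(\Pi_{t-1},M_t^{(l)},V_l).$$
Posterior marginals commute with relabeling, so the law of $(x,D)$ is invariant.

**Step 1: Earlier broadcasts tell the layer little.** We claim that
$$I(x;\Pi_{t-1}\mid \mathbf A^{(l)},\mathcal Y_{t-1})\le J_{t-1},\qquad I(x;\Pi_{t-1}\mid D)\le J_{t-1}. \tag{4}$$
Expand both sides of either inequality by the chain rule over broadcasts. A broadcast from layer $l$ contributes zero on the left. For a broadcast from another layer, (F2) removes $\mathbf A^{(l)}$ and $S_t$ from the conditioning. This proves (4).

**Step 2: One layer.** We apply Lemma A.2 with $T=k^{1/4}$. Here $H(W)=o(n\log n)$, and $I(x;W\mid D)\le J_{t-1}$ by (4). Lemma A.1, with $V=(\mathbf A^{(l)},\mathcal Y_{t-1},\Pi_{t-1})$, gives $\Delta=O(k^{-1/2})$. Hence $\eta\to0$, and
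$$\begin{aligned}H(x\mid W)&\ge\sum_iH(x_i\mid D,\Pi_{t-1})-o(n)\\&\ge\sum_iH(x_i\mid D)-nJ_{t-1}/k-o(n)\\&\ge H(x\mid V_l)-o(n).\end{aligned}$$
The second line uses Lemma A.1 and (4). The third uses (F1) and subadditivity, since $V_l$ gives the marginals under $D$ to accuracy $\delta$. Thus $I(x;\Pi_{t-1},M_t^{(l)}\mid V_l)=o(n)$.

**Step 3: All layers.** By the chain rule and (F2),
$$J_t\le\sum_l\sum_{t'\le t}I\big(x;M_{t'}^{(l)}\mid\Pi_{t'-1},V_l\big)\le\sum_lI\big(x;\Pi_{t-1},M_t^{(l)}\mid V_l\big)=o(n).\qquad∎$$

### A.4 Aggregation by the Product Rule

**Lemma A.3.** *Let $n^{c_0}\le k\le n/2$, and suppose that $I(x;M\mid\mathbf Y,S)=o(n)$. Then every estimator based on $(M,\mathbf Y,S)$ satisfies $\mathbb E\ell(\hat z,z)\ge\mathbb E\ell_0(\hat z^{\,*},z)-o(1)$.*

*Proof.* Algorithm 1 classifies the seeds correctly. Among the $n'\ge n/2$ other vertices, let $f_l(a,y)$ be the fraction with $x_i=a$ and $\mathbf Y_i^{(l)}=y$. Denote its marginals by $\hat\pi(a)$ and $f_l(y)$, and put $\mathcal T=(S,f_1,\dots,f_L)$. The number of possible rows $y$ is at most $n_Y=(1+1/\delta)^Q$, which is polylogarithmic in $n$.

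**Step 1: Reduction to one vertex.** Given $\mathcal T$, exchangeability makes the unseeded states uniform over arrangements with frequencies $\hat\pi$. Given also $x$, the matrices $\mathbf Y^{(l)}$ are independent and uniform over arrangements with joint frequencies $f_l$. An unseeded pair $(x_i,\mathbf Y_i)$ thus has conditional law
$$\nu(a,y^1,\dots,y^L)=\hat\pi(a)^{1-L}\prod_lf_l(a,y^l),$$
read as zero when $\hat\pi(a)=0$.

The number of arrangements of $(x,\mathbf Y)$ is a product of multinomial coefficients, with logarithm $n'H(\nu)-O(n_Y\log n)$. Subtracting $H(\mathbf Y\mid\mathcal T)\le\sum_iH(\mathbf Y_i\mid\mathcal T)$ gives
$$H(x\mid\mathbf Y,\mathcal T)\ge\sum_iH(x_i\mid\mathbf Y_i,\mathcal T)-o(n).$$
Let $\mathcal P$ attain the minimum in $\ell(\hat z,z)$. Since $\mathcal T$ is a function of $(x,\mathbf Y,S)$,
$$\begin{aligned}\sum_iI(x_i;\mathbf Y,M,\mathcal P\mid\mathbf Y_i,\mathcal T)&\le I(x;M,\mathcal P\mid \mathbf Y,\mathcal T)+o(n)\\&\le I(x;M\mid\mathbf Y,S)+\log K!+o(n)=o(n).\end{aligned}$$
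By (F3), $\mathbb E\ell(\hat z,z)$ is at least the average Bayes error based on $(\mathbf Y_i,\mathcal T)$, less $o(1)$.

**Step 2: Identifying the Bayes rule.** Condition on $(\mathbf A^{(l)},S)$. For a set $E$ determined by these variables, $\sum_{i\in E}\mathbb I\{x_i=a\}$ has variance at most $|E|\,\|\mathbf C_a(\mathbf A^{(l)},S)\|_F$. Apply this to the unseeded vertices with $\mathbf Y_i^{(l)}=y$. Cauchy–Schwarz and Lemma A.1 give
$$\mathbb E\sum_y\big|f_l(a,y)-f_l(y)\,y(a)\big|\lesssim\delta+n_Y^{1/2}k^{-1/4}\to0.$$
Also $\hat\pi\to\pi$ in probability. Therefore $\|\nu-\tilde\nu\|_1\to0$ in probability, where
$$\tilde\nu(a,y^1,\dots,y^L)=\pi(a)^{1-L}\prod_lf_l(y^l)\,y^l(a).$$
The rule in Algorithm 1 maximizes the $\tilde\nu$-mass of correct classifications. Under $\nu$, it is therefore within $2\|\nu-\tilde\nu\|_1$ of optimal. ∎

### A.5 Proofs of Theorem 3.1, Corollary 3.1 and Theorem 3.2

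*Proof of Theorem 3.1.* Apply Proposition A.1 with $r=1$, and then Lemma A.3. ∎

*Proof of Corollary 3.1.* The hypothesis makes $\tilde\nu$, and hence $\nu$, asymptotically equal in $\ell_1$ to $\pi(a)\prod_lf_l(y^l)$. Under that law no rule succeeds with probability above $\max_a\pi(a)$. Now use Step 1 of Lemma A.3 and $k=o(n)$. ∎

*Proof of Theorem 3.2.* Let $O=(\mathcal Y_r,\Pi_r,S_{r+1})$, which determines $\hat z$. For each fixed permutation $\mathcal P$, Lemma A.1 and Pinsker's inequality give $\mathbb E\,\mathrm{Var}(\ell_0(\mathcal P\hat z,z)\mid O)\to0$. There are only $K!$ permutations, so $\mathbb E\ell(\hat z,z)$ is at least the average Bayes error given $O$, less $o(1)$. By Lemma A.1 and Proposition A.1,
$$\frac1n\sum_iI(x_i;\Pi_r\mid\mathcal Y_r,S_{r+1})\le J_r/k\to0.$$
By (F3), removing $\Pi_r$ from $O$ changes that Bayes error by $o(1)$. What remains is the error of marginal exchange. ∎

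## B Proof of the Exact Two-Stage Error (Theorem 3.3)

Take $x_i=(z_i,w_i)$ and regard $w$ as part of every layer, so that Definition 1 holds. Put $\rho_l=d_l/n$. For the analysis we introduce seeds with $k=\lceil n\max_l\rho_l^{1/4}\rceil$. Then $n^{3/4}\le k=o(n)$.

Until Section B.3, fix one layer and drop its index. For a pair $e=\{i,j\}$, set
$$q_e=\rho w_iw_j,\qquad\xi_e=\frac{\lambda(\mathbf A_e-q_e)}{1-q_e}.$$
Let $\mathbb P_0$ be the law under which, given $w$, the $\mathbf A_e$ are independent Bernoulli$(q_e)$. The likelihood ratio of $\mathbf A_e$ with respect to $\mathbb P_0$ is $1+\xi_ez_iz_j$. Uniformly in $e$,
$$|\xi_e|\le|\lambda|,\qquad\mathbb E[\xi_e\mid z,w]=\frac{w_iw_jz_iz_j+o(1)}n,\qquad\mathbb E[\xi_e^2\mid z,w]=\frac{w_iw_j+o(1)}n. \tag{5}$$
In particular, omitting one pair from the data changes any bounded posterior expectation by $O(|\lambda|)$.

Define
$$D=(w,S,\mathbf A),\qquad m=\mathbb E[z\mid D],\qquad C_{ij}=\mathrm{Cov}(z_i,z_j\mid D).$$
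Write $\langle u,v\rangle=n^{-1}\sum_iw_iu_iv_i$ and $R=\langle m,m\rangle$. Lemma A.1 gives $\sum_e\mathbb EC_e^2\lesssim n^2/k$.

Let $\mathsf I(\gamma)=I(z_1;\sqrt\gamma z_1+G)$ and $\bar w=\mathbb Ew_1$, and put
$$\bar{\mathsf I}(\tau)=\mathbb E\,\mathsf I(w_1\tau),\qquad\Psi(\tau)=\tfrac14(\bar w-\tau)^2+\bar{\mathsf I}(\tau).$$
We use the I-MMSE identity (Guo, Shamai and Verdú, 2005). It states that the derivative of mutual information in the signal-to-noise ratio of a Gaussian observation of $z_i$ is half the minimum mean squared error of $z_i$. Thus $2\Psi'(\tau)=\tau-\mathbb E[w_1\psi(w_1\tau)]$. By strict concavity of $\psi$, the unique minimizer of $\Psi$ on $[0,\infty)$ is $\tau_*:=\tau_l$.

### B.1 Preliminary Lemmas

The next two lemmas adapt standard interpolation and cavity arguments to degree corrections (Krzakala, Xu and Zdeborová, 2016; Lelarge and Miolane, 2019).

**Lemma B.1 (Interpolation).** $I(z;\mathbf A\mid w)\le n\Psi(\tau_*)+o(n)$.

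*Proof.* For $\alpha\in[0,1]$, observe each $\mathbf A_e$ independently with probability $\alpha$. Also observe each $z_i$ in Gaussian noise with signal-to-noise ratio $(1-\alpha)w_i\tau_*$. Let $nF(\alpha)$ be the resulting information about $z$, given $w$. Then $F(0)=\bar{\mathsf I}(\tau_*)$ and $nF(1)=I(z;\mathbf A\mid w)$.

Let $\mu_i$ and $c_{ij}$ be the posterior means of $z_i$ and $z_iz_j$. Uniformly for $|u|\le1$,
$$\mathrm{kl}(q_e(1+\lambda u),q_e)=\frac{w_iw_ju^2+o(1)}{2n}.$$
The contribution of the pairs to $F'(\alpha)$ is therefore
$$\frac1n\sum_eI(z;\mathbf A_e\mid w,\text{other observations})=\frac14\Big(\bar w^2-\mathbb E\frac1{n^2}\sum_{i,j}w_iw_jc_{ij}^2\Big)+o(1). \tag{6}$$
Since $(c_{ij})\succeq\mu\mu^\top$, the normalized sum in (6) is at least $y^2$, where $y=\langle\mu,\mu\rangle$. By I-MMSE, uniformly in $\alpha$,
$$F'(\alpha)\le\mathbb E\big[\tfrac14(\bar w^2-y^2)-\tfrac12\tau_*(\bar w-y)\big]+o(1)\le\tfrac14(\bar w-\tau_*)^2+o(1).$$
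Integrating proves the lemma. ∎

**Lemma B.2 (Marginals).** *Let $D'$ be $D$ without the pairs that meet $\{1,2\}$. Set $m'_j=\mathbb E[z_j\mid D']$ for $j>2$ and $m_1'=m_2'=0$. Put $R'=\langle m',m'\rangle$ and $h_i=\sum_{j>2}\xi_{ij}m'_j$.*

*For $i=1,2$, both $R-R'$ and $m_i-\tanh h_i$ tend to zero in probability. Given $(z,D')$, the variables $h_1,h_2$ are independent. Their conditional laws are within $o_{\mathbb P}(1)$ of $N(z_iw_iR',w_iR')$ in bounded Lipschitz distance. Moreover,*
$$\sum_iH(z_i\mid D)=n\log2-n\,\mathbb E\bar{\mathsf I}(R)+o(n). \tag{7}$$

*Proof.* The omitted pairs carry $O(1)$ information about $z$. Lemma A.1 and Pinsker's inequality give $\mathbb E\|m-m'\|^2=o(n)$, so $R-R'\to0$. Let $z'$ be a conditionally independent copy of $z$ given $D'$. The covariance bound in Lemma A.1 shows that
$$\langle z,z'\rangle=R'+o_{\mathbb P}(1),\qquad\langle z,m'\rangle=R'+o_{\mathbb P}(1). \tag{8}$$

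With probability $1-o(1)$, vertices 1 and 2 are unseeded. We work on this event and omit the pair $\{1,2\}$, which changes the posterior by $O(|\lambda|)$. For $\sigma\in\{\pm1\}^2$ and $u\in[-1,1]^n$, let
$$\Lambda_\sigma(u)=\prod_{i\le2<j}(1+\xi_{ij}\sigma_iu_j).$$
Given $D'$ and $(z_1,z_2)=\sigma$, the likelihood ratio of these pairs is $\bar\Lambda_\sigma$, the average of $\Lambda_\sigma(z)$ over the posterior given $D'$. Integrating over these pairs under $\mathbb P_0$ gives, uniformly in $u$ and $v$,
$$\mathbb E_0\,\Lambda_\sigma(u)\Lambda_\sigma(v)=\exp\big((w_1+w_2)\langle u,v\rangle\big)+o(1).$$
By (8), $\mathbb E_0(\bar\Lambda_\sigma-\Lambda_\sigma(m'))^2\to0$ in probability.

Replacing $\bar\Lambda_\sigma$ by $\Lambda_\sigma(m')$ thus changes the joint law of $(z_1,z_2)$ and the data by $o(1)$ in total variation. It therefore changes the posterior means by $o_{\mathbb P}(1)$. Under the replacement, the posterior mean of $z_i$ is
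$$\tanh\Big(\sum_{j>2}\operatorname{artanh}(\xi_{ij}m_j')\Big)=\tanh h_i+o_{\mathbb P}(1).$$

The normal approximation follows from (5), (8) and Lindeberg's argument, since the summands of $h_i$ are conditionally independent and bounded by $|\lambda|\to0$. It gives $H(z_1\mid D)=\log2-\mathbb E\,\mathsf I(w_1R')+o(1)$. As $R'$ is independent of $w_1$, exchangeability yields (7). ∎

### B.2 The Information That a Summary Leaves Behind

Let $M$ be a function of $D$ with $o(n^2\rho\log(1/\rho))$ bits. Let $\hat m$ be $m$ rounded toward zero to multiples of $n^{-3}$, and put $W=(w,S,M,\mathbf Y,\hat m)$, where $\mathbf Y$ is the embedding of this layer.

**Lemma B.3.** $I(z;\mathbf A\mid W)\ge\frac n4\,\mathbb E(\bar w-R)^2-o(n)$.

The proof recenters the labels at their posterior means, in the spirit of Thouless, Anderson and Palmer (1977).

*Proof.* **Step 1: Predicting the pairs.** Order the pairs, and let $p_e=\mathbb P(\mathbf A_e=1\mid W,\mathbf A_{<e})$. The chain rule gives
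$$\beta:=\sum_e\mathbb E\,\mathrm{kl}(p_e,q_e)=I(\mathbf A;W\mid w)+\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf A\mid w}\|\mathbb P_0)=o\big(n^2\rho\log(1/\rho)\big).$$
Indeed, the last divergence is $O(n)$ by convexity. The parts of $W$ other than $M$ have entropy $O(n\log n)$, and $\log n\ll d\log(n/d)$.

Let $T=\rho^{-1/2}$. Call $e$ *light* if $p_e\le Tq_e$, and *heavy* otherwise. The inequalities $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max(p,q))$ and $\mathrm{kl}(p,q)\ge p\log(p/q)-p$ give
$$\mathbb E\sum_{\rm light}\frac{(p_e-q_e)^2}{q_e}\le2T\beta,\qquad\mathbb E\sum_{\rm heavy}(\mathbf A_e+q_e)\le\frac{2\beta}{\log T-1}. \tag{9}$$

**Step 2: A variational bound.** Put $v=z-\hat m$. Define a conditional law for $\mathbf A$ given $(z,W)$, one pair at a time. At a heavy pair, use Bernoulli$(p_e)$. At a light pair, multiply that law by $1+\xi_ev_iv_j$ and normalize. The divergence of the true conditional law from this one is nonnegative. Applying $\log(1+u)\le u$ to the heavy terms and to the normalizing constants, we get
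$$I(z;\mathbf A\mid W)\ge\mathbb E\sum_e\log(1+\xi_ev_iv_j)-\mathbb E\sum_{\rm heavy}\xi_ev_iv_j-\mathbb E\sum_{\rm light}\frac{\lambda(p_e-q_e)}{1-q_e}v_iv_j. \tag{10}$$

**Step 3: The two remainders.** In the last two sums, everything except $v_iv_j$ is determined by $D$. We may thus replace $v_iv_j$ by $\mathbb E[v_iv_j\mid D]=C_e+O(n^{-6})$.

By Cauchy–Schwarz, (9) and $\lambda^2q_e\lesssim1/n$, the light sum contributes $O(\sqrt{T\beta n/k})+o(1)$. This is $o(n)$, because $Tn/k\le\rho^{-3/4}$.

For the heavy sum, let a superscript $e$ denote posterior quantities computed without $\mathbf A_e$. Then $C_e=C_e^e+O(|\lambda|)$, and $\mathbf A_e$ has mean $O(\rho)$ given the other data. Hence
$$\mathbb E\sum_e(\mathbf A_e+q_e)C_e^2\lesssim\rho\,(n^2\lambda^2+n^2/k)\lesssim n.$$
Since $|\xi_e|\lesssim|\lambda|(\mathbf A_e+q_e)$, Cauchy–Schwarz and (9) bound the heavy contribution by $O(\sqrt{\lambda^2n\beta/\log T})+o(1)$. This is $o(n)$, because $\lambda^2n=1/\rho$.

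**Step 4: The main term.** Let $a_e=(1-(m_i^e)^2)(1-(m_j^e)^2)$. Without $\mathbf A_e$, the posterior of $(z_i,z_j)$ is within $O(|C_e^e|)$ of a product law. Observing $\mathbf A_e$ tilts it by $1+\xi_ez_iz_j$. For a product law, the derivative of the covariance in $\xi_e$ at zero is $a_e$. Consequently
$$C_e=C_e^e+\xi_e\big(a_e+O(|C_e^e|)\big)+O(\xi_e^2).$$
Similarly, $v_i^2v_j^2=(z_i-m_i^e)^2(z_j-m_j^e)^2+O(|\lambda|)$. Given the data without $\mathbf A_e$, this last product has mean $a_e+O(|C_e^e|)$.

The average of $\mathbb E|C_e^e|$ over pairs tends to zero. By (5), each of $\sum_e\mathbb E\xi_eC_e$ and $\sum_e\mathbb E\xi_e^2v_i^2v_j^2$ therefore equals
$$\frac1n\sum_e\mathbb E\,w_iw_ja_e+o(n)=\frac n2\,\mathbb E(\bar w-R)^2+o(n).$$
Finally, $\sum_e\mathbb E|\xi_e|^3=O(|\lambda|n)$. Expanding the logarithm to second order shows that the first term in (10) is $\frac n4\mathbb E(\bar w-R)^2+o(n)$. ∎

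**Proposition B.1.** *We have $R\to\tau_*$ in probability, $I(z;\mathbf A\mid w)/n\to\Psi(\tau_*)$, and $I(x;M\mid\mathbf Y,S)=o(n)$.*

*Proof.* The seeds carry $O(k)=o(n)$ information about $z$. Apply in turn Lemma B.1, Lemma B.3, subadditivity with (F1), and (7):
$$\begin{aligned}n\log2-n\Psi(\tau_*)-o(n)&\le H(z\mid D)=H(z\mid W)-I(z;\mathbf A\mid W)\\&\le H(z\mid W)-\tfrac n4\mathbb E(\bar w-R)^2+o(n)\\&\le\sum_iH(z_i\mid D)-\tfrac n4\mathbb E(\bar w-R)^2+o(n)\\&=n\log2-n\,\mathbb E\Psi(R)+o(n).\end{aligned}$$
Since $\Psi(R)\ge\Psi(\tau_*)$, every inequality is an equality up to $o(n)$. As $R$ is bounded and the minimizer is unique, this gives the first two claims.

It also gives $H(z\mid W)\ge\sum_iH(z_i\mid D)-o(n)$. By (F1), the right side is at least $H(z\mid\mathbf Y,S)-o(n)$. Since $\mathbf Y$ determines $w$, the third claim follows. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.2

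We restore the layer index. Lemma B.2, Proposition B.1 and conditional independence of the layers show that the vectors $(z_i,w_i,m_i^{(1)},\dots,m_i^{(L)})$, $i=1,2$, converge jointly to independent copies of
$$\Big(z_1,\ w_1,\ \Big(\tanh\big(z_1w_1^{(l)}\tau_l+(w_1^{(l)}\tau_l)^{1/2}G_l\big)\Big)_{l\le L}\Big), \tag{11}$$
where the $G_l$ are independent standard normals. By exchangeability, the empirical distribution over all vertices converges in probability to the law of (11).

*Proof of Theorem 3.3(a).* By (F2) and Proposition B.1,
$$I(x;M\mid\mathbf Y,S)\le\sum_lI(x;M^{(l)}\mid\mathbf Y^{(l)},S)=o(n).$$
Lemma A.3 therefore applies. Up to rounding, Algorithm 1 outputs the sign of $\sum_l\operatorname{artanh}m_i^{(l)}$.

Suppose that some $\tau_l>0$. Under (11), this sum is conditionally $N(z_1\Gamma,\Gamma)$ with $\Gamma=\sum_lw_1^{(l)}\tau_l>0$. Hence the error of Algorithm 1 converges to $\mathrm{err}^*$.

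If all $\tau_l$ vanish, append a layer with constant weight $\sqrt s>1$, which the method ignores. Letting $s\downarrow1$ gives the lower bound $1/2$. ∎

*Proof of Theorem 3.3(b).* If all $\tau_l$ vanish, a constant estimate suffices. Otherwise, discard the layers with $\tau_l=0$.

**Step 1: Simulated seeds.** Each remaining layer draws $\tilde z$ from its posterior given $(w,\mathbf A)$. It reads a fresh batch of seeds from $\tilde z$ and computes the resulting posterior mean $\tilde m$. It sends $\tilde m$, rounded toward zero to accuracy $\delta$. Given $(w,\mathbf A)$, the vectors $m$ and $\tilde m$ are i.i.d. With $c_{ij}=\mathbb E[z_iz_j\mid w,\mathbf A]$, the covariance bound gives
$$\mathbb E\langle m,\tilde m\rangle^2=\mathbb E\frac1{n^2}\sum_{i,j}w_iw_jc_{ij}^2+o(1). \tag{12}$$

**Step 2: The simulation is correct up to sign.** Let $nF_1(\alpha)$ be the information about $z$, given $w$, when each pair is observed with probability $\alpha$. This function is concave by (F2). By (6) and (12),
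$$4F_1'(1)=\bar w^2-\mathbb E\langle m,\tilde m\rangle^2+o(1).$$
Treating unobserved pairs as non-edges produces a layer with weights $\sqrt\alpha\,w_i$. Data processing and Proposition B.1 thus give $F_1(\alpha)\ge\min\Psi_\alpha-o(1)$, where
$$\Psi_\alpha(\tau)=\frac{(\alpha\bar w-\tau)^2}{4\alpha}+\bar{\mathsf I}(\tau).$$
Let $\sigma_\alpha$ minimize $\Psi_\alpha$. For fixed $\alpha<1$,
$$F_1'(1)\le\frac{F_1(1)-F_1(\alpha)}{1-\alpha}\le\frac{\Psi(\sigma_\alpha)-\Psi_\alpha(\sigma_\alpha)}{1-\alpha}+o(1)=\frac14\Big(\bar w^2-\frac{\sigma_\alpha^2}\alpha\Big)+o(1).$$
As $\alpha\uparrow1$, uniqueness of the minimizer of $\Psi$ gives $\sigma_\alpha\to\tau_*$. Hence $\liminf\mathbb E\langle m,\tilde m\rangle^2\ge\tau_*^2$.

Both $\langle m,m\rangle$ and $\langle\tilde m,\tilde m\rangle$ converge to $\tau_*$, so Cauchy–Schwarz is asymptotically tight. The weights are bounded below, and therefore $\min_\pm n^{-1}\|\tilde m\pm m\|^2\to0$ in probability.

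**Step 3: Aligning the signs.** For distinct remaining layers, (11) gives
$$\frac1n\sum_im_i^{(l)}m_i^{(l')}\to\mathbb E\big[\psi(w_1^{(l)}\tau_l)\,\psi(w_1^{(l')}\tau_{l'})\big]>0$$
in probability. Here we used $\mathbb E\tanh(\gamma+\sqrt\gamma G)=\psi(\gamma)$.

The second stage chooses the sign of each received vector so that its inner product with the first is nonnegative. It then applies the product rule. Up to one global sign, the aligned vectors have the same limiting empirical law (11), jointly with $z$ and $w$. The expected error thus converges to $\mathrm{err}^*$. Fixing the best value of the auxiliary randomness gives a deterministic method. ∎

*Proof of Corollary 3.2.* The first claim is Theorem 3.3, since $\sqrt s\,\tau_l=\gamma(s)$.

The union of the layers is a two-community blockmodel with edge probabilities $1-(1-\rho s(1\pm\lambda))^L$. Its signal strength tends to $Ls$. For any fixed $s'<Ls$, independent edge deletion turns it into a layer satisfying Assumption 1 with strength $s'$. Apply Theorem 3.3(b) to this single layer and let $s'\uparrow Ls$.

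For the strict inequality, if $s\le1<Ls$ then $L\gamma(s)=0<\gamma(Ls)$. If $s>1$ and $L\ge2$, then $\gamma(Ls)>\gamma(s)$, so
$$\gamma(Ls)=Ls\,\psi(\gamma(Ls))>Ls\,\psi(\gamma(s))=L\gamma(s).\qquad∎$$

## References

Agterberg, J., Lubberts, Z. and Arroyo, J. (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A. and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

Berger, T., Zhang, Z. and Viswanathan, H. (1996). The CEO problem. *IEEE Trans. Inform. Theory* 42.

Berrou, C., Glavieux, A. and Thitimajshima, P. (1993). Near Shannon limit error-correcting coding and decoding: Turbo-codes. *Proc. IEEE ICC*.

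Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC*.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *Proc. COLT*.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6. Section numbers refer to arXiv:1507.08685.

Dudeja, R. and Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

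Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Kittler, J., Hatef, M., Duin, R. P. W. and Matas, J. (1998). On combining classifiers. *IEEE Trans. Pattern Anal. Mach. Intell.* 20.

Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *Proc. IEEE ITW*.

Lei, J., Zhang, A. R. and Zhu, Z. (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.

Ma, Z. and Nandy, S. (2023). Community detection with contextual multilayer networks. *IEEE Trans. Inform. Theory* 69.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

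Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of "Solvable model of a spin glass". *Philos. Mag.* 35.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Zhang, Y., Duchi, J., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *Proc. NeurIPS*.
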